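# How Many Gradients Must Be Clipped under Heavy-Tailed Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) is slow on heavy-tailed data. When the gradient at the population minimizer has tail index $\alpha\in(1,2)$, the expected excess risk of ERM on a strongly convex smooth problem can be of order $N^{1-\alpha}$ even on a bounded domain, while the minimax rate is $N^{2/\alpha-2}$. We ask how many of the $N$ per-sample gradients have to be clipped to close this gap. The answer is one. More generally, clipping the $k$ largest gradients to the norm of the next one gives excess risk
$$\mathcal O\Big(\frac{\sigma^2}{\mu}\Big(\frac{k+1}{N}\Big)^{2-\frac2\alpha}\delta^{-\frac{2}{\alpha(k+1)}}\Big)$$
with probability $1-\delta$, provided $N\ge 8\kappa(k+2)$. Here $\sigma$ is the noise scale, $\mu$ the strong convexity constant and $\kappa$ the condition number. The hidden constant is absolute, and the rule uses neither $\alpha$ nor $\sigma$. No rule that down-weights $k$ samples has a better exponent of $\delta$, and $\Theta(\ln(1/\delta))$ clipped gradients are necessary and sufficient for the optimal confidence bound. We also determine the minimax confidence bound for every condition number, and show that symmetry of the noise at the minimizer alone restores the rate $1/N$.

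## 1. Introduction

Gradient clipping is usually described by a threshold. On a finite dataset it can also be described by a count, namely the number of samples whose gradients are actually shortened. This paper determines how large that count has to be.

We consider the population problem and its empirical version,
$$\min_{x\in\mathcal X}F(x):=\mathbb E f(x,\xi),\qquad \min_{x\in\mathcal X}F_N(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$
where $f_i=f(\cdot,\xi_i)$ and the samples $\xi_i$ are i.i.d. Let $x_\star$ be the population minimizer.

Shestakov, Takač & Gorbunov (2026) study (1) when $\|\nabla f(x_\star,\xi)\|$ has tail index $\alpha$. They use clipping to optimize $F_N$, and they bound the population risk of the unclipped ERM. For strongly convex smooth losses on a bounded domain, their bound is $\mathcal O(N^{1-q})$ for every $q\in(1,\alpha)$, with an extra factor $1/\delta$ at confidence $1-\delta$. They also give an example on which ERM has expected excess risk $\Omega(N^{1-\alpha})$. Streaming clipped methods attain the faster rate $N^{2/\alpha-2}$ (J. Zhang et al., 2020). This raises a question:

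> *How much of the dataset is responsible for the gap? How many gradients must be clipped before the finite-sum solution generalizes optimally?*

To study it, we fix the count and let the data set the threshold. Let $\mathrm{clip}_\lambda$ be the projection onto the ball of radius $\lambda$ around the origin. Let $\lambda(x)$ be the $(k+1)$-th largest of the norms $\|\nabla f_i(x)\|$, and put
$$G(x):=\sum_{i=1}^N\mathrm{clip}_{\lambda(x)}\big(\nabla f_i(x)\big).$$
The *rank-clipped ERM* is the point $\widehat x_k\in\mathcal X$ satisfying
$$\langle G(\widehat x_k),\,x-\widehat x_k\rangle\ge0\qquad\text{for all }x\in\mathcal X. \tag{2}$$
For $k=0$ it is ERM. For $k=1$ the largest gradient is shortened to the length of the second largest, and nothing else changes.

Bounding $\|\widehat x_k-x_\star\|$ is not hard. The difficulty is the excess risk. Passing through smoothness loses a factor $\kappa$, and covering arguments bring in the dimension. Uniform stability does not help either: at the natural threshold $\lambda\approx\sigma N^{1/\alpha}$, the stability parameter $\lambda^2/(\mu N)$ does not tend to zero.

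### 1.1. Contributions

- **The value of each clipped gradient.** The excess risk of $\widehat x_k$ has tail index at least $\alpha(k+1)/2$ (Theorem 3.1). The bound contains no dimension, diameter, condition number or logarithm of $N$. One clipped gradient gives the minimax rate in expectation, and $\lfloor\ln(1/\delta)\rfloor$ give it at confidence $1-\delta$.
- **Necessity.** No rule that clips, down-weights or deletes $k$ samples has a better worst-case exponent of $\delta$, even if it knows the distribution (Theorem 3.4).
- **The minimax confidence bound.** We determine it up to absolute constants for every condition number (Corollary 3.6).
- **Symmetry at a single point.** If $\nabla f(x_\star,\xi)$ is symmetric, further clipping keeps helping. The factor $N^{2/\alpha-1}$ identified by Shestakov et al. becomes $(N/k)^{2/\alpha-1}$, down to $\kappa^{2/\alpha-1}$ (Theorem 3.7).

## 2. Related work

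**Gradient clipping under heavy-tailed noise.** J. Zhang et al. (2020) prove in-expectation rates for clipped SGD, and Sadiev et al. (2023) prove high-probability rates. Recent work gives sharp nonsmooth rates (H. Zhang et al., 2026) and covers weak moments and state-dependent noise (Nekrasova et al., 2026; Lobanov et al., 2026). These are results for streaming oracles with tuned parameters. Merad & Gaïffas (2023) clip at a quantile of the gradient norms, and Shulgin & Richtárik (2024) show that a fixed quantile leaves a bias. We use a vanishing quantile on a fixed dataset and ask how small it can be.

**Generalization and stability.** The closest result is that of Shestakov et al. (2026). It extends the finite-variance bounds of Liu & Tong (2024), which also scale as $1/\delta$. Logarithmic dependence on $\delta$ is known for Lipschitz losses and uniformly stable algorithms (Klochkov & Zhivotovskiy, 2021; Nguyen-Cung & Nguyen, 2026). Under heavy tails, aggregating independent ERMs loses a factor $\kappa$ (Hsu & Sabato, 2016), which Davis et al. (2021) reduce to a polylogarithm of $\kappa$. Our bounds remove this overhead.

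Our proof borrows three ideas. The self-bounding property of smooth losses is used as in Srebro et al. (2010) and Lei & Ying (2020). Moments of the risk are computed by leaving out several samples, as in Campi & Garatti (2008) and Zhivotovskiy (2017). The largest-first encoding in Lemma C.1 is modeled on the counting algorithm of Kleitman & Winston (1982).

**Trimmed sums.** The effect of removing a few extreme terms from a heavy-tailed sum is classical (Csörgő et al., 1986). Trimming about $\ln(1/\delta)$ points is known to give optimal mean estimators (Lugosi & Mendelson, 2021; Oliveira et al., 2025), and Lemma B.1 is a routine estimate of this kind. Our contribution is the lossless passage from such sums to the excess risk of general losses. Theorem 3.4(b) adapts the two-point construction of Devroye et al. (2016).

## 3. Main results

**Notation.** Norms are Euclidean, and $\mathcal X\subseteq\mathbb R^d$ is closed, convex and possibly unbounded. We assume $\nabla F=\mathbb E\nabla f(\cdot,\xi)$ and write
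$$\mathcal E(x):=F(x)-F(x_\star),\qquad g:=\nabla f(x_\star,\xi),\qquad R:=\|g\|,\qquad \bar g:=\mathbb E g .$$
The values of $g$ and $R$ at $\xi_i$ are $g_i$ and $R_i$. Throughout,
$$\kappa:=L/\mu,\qquad h:=k+1,\qquad m:=k+2,\qquad \ell:=\ln(1/\delta).$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumptions.**

**Assumption 3.1** (Strong convexity). *Every $f(\cdot,\xi)$ is $\mu$-strongly convex on $\mathbb R^d$.*

**Assumption 3.2** (Smoothness). *Every $\nabla f(\cdot,\xi)$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 3.3** (Tail at the minimizer). *For some $\alpha\in(1,2]$ and $\sigma>0$,*
$$\varphi(b):=\mathbb E\min\{R^2,bR\}\le\sigma^\alpha b^{2-\alpha}\qquad\text{for all }b>0.$$

Assumption 3.3 holds if $\mathbb ER^\alpha\le\sigma^\alpha$. For $\alpha<2$ it also holds if $\mathbb P(R>r)\le Kr^{-\alpha}$ for all $r$, with $\sigma^\alpha=K\alpha/((2-\alpha)(\alpha-1))$. It therefore covers the infinite-variance power tails of Shestakov et al. with $\alpha<2$ at the tail index itself.

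### 3.1. Computing the estimator

The field $G$ need not be a gradient, but it is a small perturbation of one.

---
**Algorithm 1** Rank-clipped gradient descent

1. **Input:** count $k$, initial point $x^1\in\mathcal X$.
2. **For** $t=1,2,\dots$ set $x^{t+1}=\mathrm{proj}_{\mathcal X}\big(x^t-\frac{1}{LN}G(x^t)\big)$.
---

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $N\ge8\kappa(k+2)$. Then (2) has a unique solution, and*
$$\|x^{t+1}-\widehat x_k\|\le\Big(1-\frac1{2\kappa}\Big)^t\|x^1-\widehat x_k\|.$$
*Moreover, every $x\in\mathcal X$ satisfies $\mathcal E(x)\le2\mathcal E(\widehat x_k)+L\|x-\widehat x_k\|^2+\|\bar g\|\,\|x-\widehat x_k\|$.*

The bounds below thus pass to all sufficiently late iterates, and no early stopping is needed.

### 3.2. Generalization bounds

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and let $k\ge0$ and $N\ge8\kappa(k+2)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
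$$\mathcal E(\widehat x_k)\le C\,\frac{\sigma^2}{\mu}\Big(\frac{k+1}{N}\Big)^{2-\frac2\alpha}\delta^{-\frac{2}{\alpha(k+1)}}. \tag{3}$$

Integrating (3) over $\delta$ with $k=1$, or substituting $k=\lfloor\ell\rfloor$, gives the two main consequences.

**Corollary 3.2.** *Let Assumptions 3.1–3.3 hold.*

1. *If $N\ge24\kappa$, then $\displaystyle\mathbb E\,\mathcal E(\widehat x_1)\le\frac{C}{\alpha-1}\,\frac{\sigma^2}{\mu}\,N^{\frac2\alpha-2}$.*
2. *If $N\ge8\kappa(\ell+2)$ and $k=\lfloor\ell\rfloor$, then with probability at least $1-\delta$,* $\displaystyle\ \mathcal E(\widehat x_k)\le C\,\frac{\sigma^2}{\mu}\Big(\frac{1+\ell}{N}\Big)^{2-\frac2\alpha}$.

Theorem 3.1 also improves the guarantee for ERM itself. With $k=0$ and fixed confidence, it replaces the rate $N^{1-q}$ of Shestakov et al. by $N^{2/\alpha-2}$ and removes the bounded domain.

The theorem follows from a reduction that needs no tail assumption beyond $\mathbb ER<\infty$. Given $n\ge h$ samples, let $\tau$ be the $h$-th largest of $R_1,\dots,R_n$, and define
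$$W:=\Big\|\sum_{i=1}^n\big(\mathrm{clip}_\tau(g_i)-\bar g\big)\Big\|,\qquad V:=\sum_{i=1}^n\|\mathrm{clip}_\tau(g_i)\|^2. \tag{4}$$

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let $N\ge8\kappa m$. Take $n=N+m$ in (4), and put $Z:=(W+2\sqrt{mV}+m\|\bar g\|)/N$. Then for every $u>0$,*
$$\mathbb P\Big(\mathcal E(\widehat x_k)>\frac{Cu^2}{\mu}\Big)\le2\,\mathbb E\min\{1,Z/u\}^{2m}.$$

The right-hand side depends only on the law of the gradient at $x_\star$. This makes quantitative the view of Shestakov et al. that this law governs generalization.

### 3.3. Lower bounds

A *budget-$k$ rule* returns the minimizer over $\mathcal X$ of $\sum_iw_if_i$, where $w_i\in[0,1]$ and at most $k$ weights differ from $1$. The weights may depend on the data and on the distribution. Deleting $k$ samples is such a rule. So is $\widehat x_k$, whose weights are the clipping factors at $\widehat x_k$.

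**Theorem 3.4.** *Fix $0<\mu\le L$, $\sigma>0$ and $\alpha\in(1,2]$. The problems below have $\mathcal X=\mathbb R$ and satisfy Assumptions 3.1–3.3.*

*(a) If $\ell\ge6h$ and $N\ge4h$, there is a problem on which every budget-$k$ rule $\widetilde x$ satisfies, with probability greater than $\delta$,*
$$\mathcal E(\widetilde x)\ge c\,\frac{\sigma^2}{\mu}\Big(\frac hN\Big)^{2-\frac2\alpha}\delta^{-\frac2{\alpha h}}\,\max\Big\{\frac1h,\frac h\ell\Big\}^2 .$$

*(b) If $\delta\in[e^{-N},1/4]$, then for every estimator $\widetilde x$ there is a problem on which, with probability greater than $\delta$,*
$$\mathcal E(\widetilde x)\ge c\,\Big(1+\frac{\kappa\ell}{N}\Big)\frac{\sigma^2}{\mu}\Big(\frac\ell N\Big)^{2-\frac2\alpha}.$$

For each fixed $k$, part (a) matches (3) in both $N$ and $\delta$. For $k=0$ and $\alpha<2$, letting $\delta\to0$ shows that the worst-case expected risk is infinite. So one clipped gradient is necessary.

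Now write $y=\ell/h$. The bound in (a) is at least $c\,y^{-3}e^{y}$ times the rate in Corollary 3.2(2). Attaining that rate up to a constant therefore requires $k+1=\Omega(\ell)$.

Part (b) shows that both rates in Corollary 3.2 are optimal among all estimators (take $\delta=1/4$ for the first). It also shows that no estimator attains the second rate unless $N=\Omega(\kappa\ell)$.

### 3.4. Convex functions and small samples

**Theorem 3.5.** *Let every $f(\cdot,\xi)$ be convex, and let Assumptions 3.2 and 3.3 hold at a minimizer $x_\star$. Fix a point $x_0$. Let $k=\lfloor\ell\rfloor$, $N\ge32h$ and $\rho\ge32Lh/N$. Let $\widehat x_{k,\rho}$ be the rank-clipped ERM for the losses $f(x,\xi)+\frac\rho2\|x-x_0\|^2$. With probability at least $1-\delta$,*
$$\mathcal E(\widehat x_{k,\rho})\le C\Big(\rho\|x_0-x_\star\|^2+\frac{\sigma^2}{\rho}\Big(\frac hN\Big)^{2-\frac2\alpha}\Big).$$

If $\|x_0-x_\star\|\le\Delta$, tuning $\rho$ gives $\mathcal O\big(L\Delta^2h/N+\sigma\Delta(h/N)^{1-1/\alpha}\big)$. The corresponding bound of Shestakov et al. is polynomial in $1/\delta$.

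Centering the regularizer at a pilot estimate also covers strongly convex problems with $N<\kappa\ell$.

**Corollary 3.6.** *Let $\delta\le1/4$ and $N\ge C\ell$. The smallest excess risk that an estimator can guarantee with probability $1-\delta$, over all problems satisfying Assumptions 3.1–3.3, is*
$$\Theta\Big(\Big(1+\frac{\kappa\ell}{N}\Big)\frac{\sigma^2}{\mu}\Big(\frac\ell N\Big)^{2-\frac2\alpha}\Big),$$
*with absolute constants. It is attained without knowledge of $\alpha$ or $\sigma$.*

### 3.5. Symmetric noise at the minimizer

Clipping is known to give faster rates when the noise is symmetric at every query point (see, e.g., Puchkin et al., 2024). Symmetry at $x_\star$ alone is enough.

**Theorem 3.7.** *Let Assumptions 3.1–3.3 hold, and let $g$ and $-g$ have the same law. If $k\ge1$ and $N\ge8\kappa(k+2)$, then*
$$\mathbb E\,\mathcal E(\widehat x_k)\le\frac{C}{\alpha-1}\,\frac{\sigma^2}{\mu N}\Big(\frac Nk\Big)^{\frac2\alpha-1}.$$
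*Conversely, on some such problem every budget-$k$ rule has expected excess risk at least $c\,\frac{\sigma^2}{\mu N}(N/k)^{2/\alpha-1}$.*

For $N\ge24\kappa$, the choice $k=\lfloor N/(24\kappa)\rfloor$ gives the rate $\sigma^2\kappa^{2/\alpha-1}/(\mu N)$, although the variance may be infinite.

## 4. Conclusion

The slow expected rate of ERM under heavy tails is repaired by clipping a single gradient. Each further clipped gradient adds $\alpha/2$ to the guaranteed tail index of the excess risk, and about $\ln(1/\delta)$ of them give the optimal bound at confidence $1-\delta$.

Several points remain open. For $1\ll k\ll\ell$, Theorems 3.1 and 3.4(a) differ by the factor $\min\{h,\ell/h\}^2$. The upper bounds use the continuity of clipping and do not cover outright deletion. We do not claim that $\kappa^{2/\alpha-1}$ is optimal among all estimators in the symmetric case. Our absolute constants are large, and we report no experiments.

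# A. Optimization bounds

This appendix is deterministic. Assumptions 3.1 and 3.2 hold, and $N\ge8\kappa m$. Define
$$D(x,\xi):=f(x,\xi)-f(x_\star,\xi)-\langle g,x-x_\star\rangle,\qquad D_i:=D(\cdot,\xi_i),\qquad \bar D:=\mathbb E D(\cdot,\xi).$$
Then
$$\mathcal E(x)=\bar D(x)+\langle\bar g,x-x_\star\rangle, \tag{5}$$
and both terms are nonnegative on $\mathcal X$.

Each $D_i$ is $L$-smooth, and $0\le D_i(x)\le\frac L2\|x-x_\star\|^2$. Nonnegativity and smoothness give $\|\nabla D_i\|^2\le2LD_i$. Consequently $\sqrt{2LD_i}$ is $L$-Lipschitz, and
$$\|\nabla f_i(x)\|\le R_i+\sqrt{2LD_i(x)},\qquad D_i(y)\le2D_i(x)+L\|x-y\|^2. \tag{6}$$

For an index set $A$ with $|A|\ge N$, let $\lambda_A$, $G_A$ and $x_A$ be the threshold, the field and the solution of (2) built from the samples in $A$, with the same $k$. Let $\tau_A,W_A,V_A$ be the quantities (4) for these samples. In particular, $W_A=\|G_A(x_\star)-|A|\bar g\|$.

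**Lemma A.1.** *The map $E_A:=\sum_{i\in A}\nabla f_i-G_A$ is $\frac{\mu N}2$-Lipschitz. The solution $x_A$ exists and is unique. For two such index sets $A$ and $B$,*
$$\|x_A-x_B\|\le\frac2{\mu N}\|G_A(x_B)-G_B(x_B)\|. \tag{7}$$

*Proof.* The map $(v,\lambda)\mapsto v-\mathrm{clip}_\lambda(v)$ is $1$-Lipschitz in each argument. The function $\lambda_A$ is $L$-Lipschitz, being an order statistic of $L$-Lipschitz functions. So each summand of $E_A$ is $2L$-Lipschitz. At any point at most $k$ summands are nonzero, so at most $2k$ summands differ between two points. Hence $E_A$ is $4kL$-Lipschitz, and $4kL\le\mu N/2$.

The map $x\mapsto x-\frac1{L|A|}\sum_{i\in A}\nabla f_i(x)$ is $(1-\frac1\kappa)$-Lipschitz. Therefore $x\mapsto\mathrm{proj}_{\mathcal X}\big(x-\frac1{L|A|}G_A(x)\big)$ is a contraction with factor $1-\frac1{2\kappa}$. Its fixed points are exactly the solutions of (2).

Finally, $G_A$ is $\frac{\mu N}2$-strongly monotone. Using (2) for both $A$ and $B$,
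$$\tfrac{\mu N}2\|x_B-x_A\|^2\le\langle G_A(x_B)-G_A(x_A),x_B-x_A\rangle\le\langle G_A(x_B)-G_B(x_B),x_B-x_A\rangle .$$
This gives (7). ∎

The contraction, together with (5) and (6), proves Lemma 3.1. It also shows that $x_A$ is a measurable symmetric function of the samples in $A$.

**Lemma A.2.** *We have*
$$\|x_A-x_\star\|\le\frac{2W_A}{\mu N},\qquad\sum_{i\in A}D_i(x_A)\le\frac{4W_A^2}{\mu N},\qquad\langle\bar g,x_A-x_\star\rangle\le\frac{2W_A^2}{\mu N^2}.$$

*Proof.* Put $z=x_A-x_\star$ and $Q=\sum_{i\in A}\langle\nabla f_i(x_A)-g_i,z\rangle$. Strong convexity gives $Q\ge\mu N\|z\|^2$, and convexity gives $Q\ge\sum_{i\in A}D_i(x_A)$. By Lemma A.1,
$$\langle G_A(x_A)-G_A(x_\star),z\rangle\ge Q-\tfrac{\mu N}2\|z\|^2\ge Q/2 .$$
Since $\langle G_A(x_A),z\rangle\le0$, we obtain $Q/2+|A|\langle\bar g,z\rangle\le W_A\|z\|$. Both terms on the left are nonnegative, and the three claims follow in order. ∎

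**Lemma A.3.** *Let $A\subsetneq B$ and $a=\max_{j\in B\setminus A}\|\nabla f_j(x)\|$. Then*
$$\|G_A(x)-G_B(x)\|\le\big(|B\setminus A|+k\big)\min\{a,\lambda_B(x)\}.$$

*Proof.* Each removed summand has norm at most $\min\{a,\lambda_B(x)\}$. If $a<\lambda_B(x)$, the $k+1$ largest gradients of $B$ belong to $A$. The two thresholds then agree, and no other summand changes.

Otherwise the minimum equals $\lambda_B(x)$, and $0\le\lambda_A(x)\le\lambda_B(x)$. Only the gradients in $A$ with norm above $\lambda_A(x)$ are affected. There are at most $k$ of them, and each changes by at most $\lambda_B(x)$. ∎

# B. Heavy-tailed sums

We use Bennett's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4). If $Y_i$ are independent centered vectors with $\|Y_i\|\le a$ and $\sum_i\mathbb E\|Y_i\|^2\le v$, then for all $r>0$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge r\Big)\le2\Big(\frac{ev}{ra}\Big)^{r/a}. \tag{8}$$

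**Lemma B.1.** *Let $n\ge h$. Suppose that $b>0$ and $\theta\in(0,1]$ satisfy $n\varphi(b)\le h\theta b^2/e$. Then $\|\bar g\|\le2b$, and with probability at least $1-2\theta^h$,*
$$V\le hb^2\qquad\text{and}\qquad W\le4hb .$$
*Under Assumption 3.3 one may take $b=\sigma\big(en/(h\theta)\big)^{1/\alpha}$.*

*Proof.* We have $\mathbb E[R\,\mathbf 1\{R>b\}]\le\varphi(b)/b\le hb/n$. This gives $\|\bar g\|\le2b$ and $n\|\mathbb E\,\mathrm{clip}_b(g)-\bar g\|\le hb$.

The variables $X_i=\min\{R_i,b\}^2/b^2$ lie in $[0,1]$, and their sum has mean at most $h\theta/e$. By Chernoff's bound, $\sum_iX_i<h$ except with probability $\theta^h$. On this event fewer than $h$ samples have $R_i\ge b$, so $\tau<b$ and $V\le hb^2$. At most $k$ samples have $R_i>\tau$, so
$$\Big\|\sum_i\big(\mathrm{clip}_\tau(g_i)-\mathrm{clip}_b(g_i)\big)\Big\|\le kb .$$

Apply (8) to $Y_i=\mathrm{clip}_b(g_i)-\mathbb E\,\mathrm{clip}_b(g)$, with $a=2b$, $v=h\theta b^2/e$ and $r=2hb$. It gives $\|\sum_iY_i\|\le2hb$ except with probability $2(\theta/4)^h\le\theta^h$. Adding the three contributions yields $W\le hb+kb+2hb\le4hb$. ∎

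Since $m\le2h$, on the event of the lemma the variable $Z$ of Theorem 3.3 satisfies
$$Z\le11\,hb/N. \tag{9}$$

# C. Generalization bounds

We start with the counting lemma. In its application, $J$ is a set of held-out samples and $a_i(J)$ measures how badly sample $i$ is fitted after training without $J$.

**Lemma C.1.** *Let numbers $a_i(J)\ge0$ be given for all $i\in[n]$ and all $J\subseteq[n]$ with $|J|\le m$. Suppose that whenever $I\subsetneq J$,*
$$|a_i(J)-a_i(I)|\le\tfrac12\max_{j\in J\setminus I}a_j(I)\qquad\text{for all }i. \tag{10}$$
*Fix $s>0$ and put $p_i(J)=\min\{1,a_i(J)^2/s^2\}$. Then*
$$\sum_{|J|=m}\ \prod_{j\in J}p_j(J)\ \exp\Big(-4\sum_{i\notin J}p_i(J)\Big)\le8^m .$$

*Proof.* We build a random set $I$, starting from $I=\varnothing$. At each step, take the unexamined index $i$ with the largest $a_i(I)$, breaking ties by the smallest index. Add it to $I$ with probability $p_i(I)/(1+p_i(I))$, and otherwise discard it. Stop when $|I|=m$ or when all indices have been examined.

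Fix $J$ with $|J|=m$, and follow the run that accepts exactly the members of $J$. Suppose that $i$ is examined when the current set is $I\subsetneq J$. No member of $J\setminus I$ has been examined earlier, so $\max_{j\in J\setminus I}a_j(I)\le a_i(I)$. By (10),
$$\tfrac12a_i(I)\le a_i(J)\le\tfrac32a_i(I),\qquad\text{and hence}\qquad\tfrac14p_i(J)\le p_i(I)\le4p_i(J).$$

Along this run, each acceptance therefore has probability at least $p_i(J)/8$. Each rejection has probability at least $e^{-4p_i(J)}$. So the procedure outputs $J$ with probability at least $8^{-m}$ times the term indexed by $J$ in the statement. These probabilities sum to at most one. ∎

**Proof of Theorem 3.3.** Neither $\widehat x_k$ nor $Z$ depends on $L$. We may therefore enlarge $L$ so that $N=8\kappa m$. Draw $n=N+m$ samples. For $|J|\le m$, write $J^c=[n]\setminus J$ and define
$$a_i(J):=R_i+\sqrt{2LD_i(x_{J^c})}.$$

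*Step 1: condition (10) holds.* Let $I\subsetneq J$ and $a=\max_{j\in J\setminus I}a_j(I)$. By (6), the gradients of the samples in $J\setminus I$ have norm at most $a$ at $x_{I^c}$. Lemma A.3 and (7) give
$$\|x_{J^c}-x_{I^c}\|\le\frac{2(m+k)a}{\mu N}\le\frac{4ma}{\mu N}=\frac a{2L}.$$
Since $\sqrt{2LD_i}$ is $L$-Lipschitz, (10) follows.

*Step 2: $Z$ controls every training set.* For $A\subset[n]$ with $|A|=N$, put $T_A=\max\{W_A,\sqrt{mV_A}\}$. Removing samples cannot raise the threshold, so $V_A\le V$. Lemma A.3 at $x_\star$, with $m+k=2h$, gives
$$W_A\le W+2h\tau+m\|\bar g\|.$$
Also $V\ge h\tau^2$, so $h\tau\le\sqrt{mV}$. Hence $T_A\le NZ$.

*Step 3: a deterministic bound.* Let $s=4N\min\{Z,u\}/m$, and assume first that $s>0$. Take $|J|=m$ and $A=J^c$ with $T_A\le Nu$. By Step 2, $T_A\le ms/4$.

For $j\in J$, Lemma A.2 gives
$$2LD_j(x_A)\le L^2\|x_A-x_\star\|^2\le\Big(\frac{2\kappa W_A}N\Big)^2\le s^2 .$$
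Thus $p_j(J)\ge2LD_j(x_A)/s^2$.

For $i\in A$, use $p_i(J)\le1$ on the at most $k$ indices with $R_i>\tau_A$, and $p_i(J)\le a_i(J)^2/s^2$ on the others. By Lemma A.2,
$$\sum_{i\in A}p_i(J)\le k+\frac2{s^2}\Big(V_A+2L\sum_{i\in A}D_i(x_A)\Big)\le k+\frac2{s^2}\Big(V_A+\frac{W_A^2}m\Big)\le k+\frac m4\le\frac{5m}4 .$$

Now apply Lemma C.1. Using $\binom nm\ge(N/m)^m$ and $L=\mu N/(8m)$, we obtain
$$\binom nm^{-1}\sum_{|J|=m}\mathbf 1\{T_{J^c}\le Nu\}\prod_{j\in J}D_j(x_{J^c})\le\Big(\frac{8e^5s^2}{2L}\cdot\frac mN\Big)^m=\Big(\frac{C_0\min\{Z,u\}^2}{\mu}\Big)^m, \tag{11}$$
where $C_0=512e^5$. If $s=0$, then every $x_{J^c}$ in the sum equals $x_\star$, and (11) still holds.

*Step 4: taking expectations.* The samples in $J$ are independent of each other and of the samples in $J^c$. So every summand in (11) has the same expectation, and
$$\mathbb E\big[\mathbf 1\{T_{[N]}\le Nu\}\,\bar D(\widehat x_k)^m\big]\le(C_0/\mu)^m\,\mathbb E\min\{Z,u\}^{2m}.$$
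Write $\eta=\mathbb E\min\{1,Z/u\}^{2m}$. Markov's inequality gives
$$\mathbb P\big(T_{[N]}\le Nu,\ \bar D(\widehat x_k)>C_0u^2/\mu\big)\le\eta .$$
By Step 2, $\mathbb P(T_{[N]}>Nu)\le\mathbb P(Z>u)\le\eta$. When $T_{[N]}\le Nu$, Lemma A.2 bounds the linear term of (5) by $2u^2/\mu$. The theorem follows with $C=C_0+2$. ∎

**Proof of Theorem 3.1.** Put $z_0=60\sigma(h/N)^{1-1/\alpha}$. Use Lemma B.1 and (9) with $\theta=t^{-\alpha}$ and $n\le2N$. They give
$$\mathbb P(Z>z_0t)\le2t^{-\alpha h}$$
for $t\ge1$, and this is trivial for $t<1$. Since $2m-\alpha h\ge2$,
$$\mathbb E\min\{1,Z/u\}^{2m}=\int_0^12m\,y^{2m-1}\,\mathbb P(Z>uy)\,dy\le2m\,(z_0/u)^{\alpha h}.$$
As $4m\le8^h\le8^{\alpha h}$, the failure probability in Theorem 3.3 is at most $(8z_0/u)^{\alpha h}$. Choose $u=8z_0\delta^{-1/(\alpha h)}$. ∎

# D. Lower bounds

Both parts use $1-\pi>e^{-2\pi}$ for $\pi\in(0,1/2]$.

**Proof of Theorem 3.4(a).** Set
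$$j=\lceil h^2/\ell\rceil,\qquad q=k+j,\qquad\theta=2e^2\delta^{1/q},\qquad\pi=q\theta/N,\qquad b=\sigma\pi^{-1/\alpha}.$$
Then $h\le q\le2h$ and $\ell/q\ge3$, so $\theta<1$ and $\pi\le1/2$.

Let $f(x,\xi)=\frac\mu2x^2-\xi x$, where $\xi=\pm b$ with probability $\pi/2$ each and $\xi=0$ otherwise. Then $x_\star=0$ and $\mathbb ER^\alpha=\sigma^\alpha$. The probability that exactly $q$ samples equal $b$ and all others vanish is
$$\binom Nq\Big(\frac\pi2\Big)^q(1-\pi)^{N-q}>\Big(\frac\theta2\Big)^qe^{-2q}=\delta .$$

On this event at least $j$ nonzero samples keep weight one. Therefore
$$\widetilde x=\frac{\sum_iw_i\xi_i}{\mu\sum_iw_i}\ge\frac{jb}{\mu N},\qquad\mathcal E(\widetilde x)\ge\frac{j^2b^2}{2\mu N^2}.$$
We have $\ell(1/h-1/q)\le\ell(j-1)/h^2\le1$, so $\delta^{-1/q}\ge e^{-1}\delta^{-1/h}$. Hence $b^2\ge c\,\sigma^2(N/h)^{2/\alpha}\delta^{-2/(\alpha h)}$. Finally, $j\ge h\max\{1/h,h/\ell\}$. ∎

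**Proof of Theorem 3.4(b).** Set $\pi=\frac1{2N}\ln\frac1{2\delta}\in[\frac{\ell}{4N},\frac12]$ and $a=\sigma\pi^{1-1/\alpha}/(2\mu)$. Consider two problems, indexed by a sign. In both, the loss is $\frac\mu2x^2$ with probability $1-\pi$. With probability $\pi$ it is
$$\frac L2(x\mp a)^2\mp\frac{(1-\pi)\mu a}{\pi}\,x .$$
The minimizer is $\pm a$, and $\mathbb ER^\alpha\le2(\mu a)^\alpha\pi^{1-\alpha}\le\sigma^\alpha$. The population curvature is $(1-\pi)\mu+\pi L\ge\frac\mu2(1+\pi\kappa)$.

With probability $(1-\pi)^N>2\delta$, all observed losses equal $\frac\mu2x^2$. The estimator then has the same conditional law in both problems. In one of them, it is at distance at least $a$ from the minimizer with conditional probability at least $1/2$. Its excess risk is then at least $\frac\mu4(1+\pi\kappa)a^2$. ∎

# E. Convex functions and small samples

**Proof of Theorem 3.5.** The regularized losses have condition number $\kappa_\rho=1+L/\rho\le N/(16h)$. So $N\ge8\kappa_\rho m$, and Theorem 3.3 applies to them.

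Let $x_\rho$ be the regularized population minimizer, and put $\Delta=\|x_0-x_\star\|$. Comparing the regularized objective at $x_\rho$ and $x_\star$ gives $\|x_\rho-x_0\|\le\Delta$ and $\bar D(x_\rho)\le\rho\Delta^2/2$. By (6), the regularized gradient at $x_\rho$ has norm at most $R+R'$, where
$$R'=\sqrt{2LD(x_\rho,\xi)}+\rho\Delta,\qquad\mathbb ER'^2\le2\kappa_\rho\rho^2\Delta^2\le\frac{\rho^2\Delta^2N}{8h}.$$

The function $t\mapsto\min\{t^2,bt\}$ is increasing, and it grows by a factor of at most $4$ when $t$ doubles. So the function $\varphi$ of the regularized problem is at most $4\sigma^\alpha b^{2-\alpha}+4\mathbb ER'^2$. Lemma B.1 thus applies with $\theta=e^{-3}$ and
$$b=C\big(\sigma(N/h)^{1/\alpha}+\rho\Delta N/h\big).$$

Take $u=11e\,hb/N$ in Theorem 3.3. By (9), the failure probability is at most $2(2e^{-3h}+e^{-2m})\le e^{-h}\le\delta$. Outside the failure event, the regularized excess risk is at most $Cu^2/\rho$. Removing the regularizer adds at most $\rho\Delta^2/2$. ∎

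**Proof of Corollary 3.6.** The lower bound is Theorem 3.4(b). For the upper bound, we build a pilot by the median selection used in Hsu & Sabato (2016).

From the first half of the data, form $\lceil4\ln(2/\delta)\rceil$ disjoint blocks of equal size $n_0\ge cN/\ell$, and compute the ERM of each block. By strong convexity, a block's ERM lies within $\|\sum_{i\in\text{block}}(g_i-\bar g)\|/(\mu n_0)$ of $x_\star$. By Lemma B.1 with $k=0$ and $\theta=1/20$, this distance is at most
$$r=C\,\frac\sigma\mu\Big(\frac\ell N\Big)^{1-\frac1\alpha}$$
with probability at least $0.9$. By Hoeffding's inequality, more than half of the blocks satisfy this bound, except with probability $\delta/2$.

Let $x_0$ be the block solution that centers the smallest ball containing more than half of the block solutions. On the event above, this ball has radius at most $2r$ and contains a point within $r$ of $x_\star$. Hence $\|x_0-x_\star\|\le3r$.

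Condition on $x_0$, and apply Theorem 3.5 to the remaining $N'\ge N/2$ samples, with failure probability $\delta/2$ and $\rho=\mu+32Lh/N'$. This gives the stated rate. ∎

# F. Symmetric noise

**Proof of Theorem 3.7.** *Upper bound.* Symmetry gives $\bar g=0$. Draw $n=N+1$ samples, and let $\tau,W,V$ be as in (4). Write $x'=x_{[n]}$, and let the subscript $-j$ refer to the set $[n]\setminus\{j\}$. By (5) and exchangeability,
$$\mathbb E\,\mathcal E(\widehat x_k)=\frac1n\,\mathbb E\sum_{j=1}^nD_j(x_{-j}).$$

Put $S=\sum_jD_j(x')$. Lemma A.2 gives $S\le4W^2/(\mu N)$. Let $H$ index the $h$ largest gradient norms at $x'$.

If $j\notin H$, removing $j$ leaves the threshold at $x'$ unchanged. So (7) gives $\|x_{-j}-x'\|\le2\|\nabla f_j(x')\|/(\mu N)$. At most $k$ indices have $R_j>\tau$, so the choice of $H$ and (6) give
$$\sum_{j\notin H}\|\nabla f_j(x')\|^2\le\sum_{j:\,R_j\le\tau}\|\nabla f_j(x')\|^2\le2V+4LS .$$
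If $j\in H$, Lemma A.2 gives $D_j(x_{-j})\le2LW_{-j}^2/(\mu N)^2$.

Combining the two cases with (6), and using $\kappa h\le N/8$,
$$\sum_jD_j(x_{-j})\le2S+\frac{4L(2V+4LS)+2hL\max_jW_{-j}^2}{(\mu N)^2}\le\frac C{\mu N}\Big(W^2+V+\max_jW_{-j}^2\Big).$$

After one sample is removed, the threshold at $x_\star$ is either $\tau$ or the next smaller order statistic $\tau'$. With $W'=\|\sum_{i\le n}\mathrm{clip}_{\tau'}(g_i)\|$, it follows that $W_{-j}\le\max\{W,W'\}+\tau$ for all $j$.

Multiplying the $g_i$ by independent random signs preserves their joint law and both thresholds. Hence $\mathbb EW^2=\mathbb EV$ and $\mathbb EW'^2\le\mathbb EV$. Also $\tau^2\le V$. We conclude that
$$\mathbb E\,\mathcal E(\widehat x_k)\le\frac{C\,\mathbb EV}{\mu N^2}.$$

Let $v_0=h\sigma^2(en/h)^{2/\alpha}$. Since $h\ge2$, Lemma B.1 gives $\mathbb P(V>v_0t)\le2t^{-\alpha h/2}\le2t^{-\alpha}$ for $t\ge1$. So $\mathbb EV\le3v_0/(\alpha-1)$, which proves the upper bound.

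*Lower bound.* Take $\mathcal X=\mathbb R^d$ with $d=2N^2$, and $f(x,\xi)=\frac\mu2\|x\|^2-\langle\xi,x\rangle$. Let $\pi=2k/N$ and $b=\sigma\pi^{-1/\alpha}$. With probability $\pi$, let $\xi$ be uniform on $\{\pm be_1,\dots,\pm be_d\}$, and otherwise let $\xi=0$. Then $x_\star=0$, the noise is symmetric, and $\mathbb ER^\alpha=\sigma^\alpha$.

The number of nonzero samples is binomial with integer mean $2k$, so it is at least $2k$ with probability at least $1/2$. The probability that some two nonzero samples share a coordinate is at most $N^2/(2d)=1/4$.

Thus, with probability at least $1/4$, the nonzero samples are orthogonal and at least $k$ of them keep weight one. On this event every budget-$k$ rule has excess risk at least
$$\frac{kb^2}{2\mu N^2}\ge c\,\frac{\sigma^2}{\mu N}\Big(\frac Nk\Big)^{\frac2\alpha-1}. \qquad ∎$$
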